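# On the Minimax Sample Complexity of Storage Control: Capacity as a Substitute for Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A storage operator has to learn its control policy from demand records. Wang, Tan and Yu bounded by $O(\epsilon^{-3}\log(1/\delta))$ the number of samples that sample-based dynamic programming (SDP) needs for an extra cost of $\epsilon$ per time slot. In related inventory models, the optimal order is now known to be $\epsilon^{-2}$. We show that storage control can need far less data, and that the amount depends on the duration $\tau$ of the device, measured in slots. The minimax sample complexity is $\Theta(1+1/(\epsilon\sqrt\tau))$ when $\epsilon$ exceeds $1/\tau$ by a logarithmic factor, and $\Theta(1/(\tau\epsilon^2))$ when $\epsilon$ is below a small multiple of $1/\tau$. We also determine the sample complexity of SDP itself, which is $\Theta(1/\epsilon+1/(\tau\epsilon^2))$. SDP is therefore suboptimal by a factor of up to $\sqrt\tau$. We remove this factor with a stabilized dynamic program that keeps the double-threshold structure.**

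***Index Terms*—Storage Control, Sample Complexity, Minimax Regret, Threshold Policy, Algorithmic Stability.**

## I. Introduction

Demand records are costly to obtain and reveal private behavior. An operator who shifts load with a battery should therefore know how many records the task requires. Wang, Tan and Yu [1] posed this question for a battery with a finite capacity, rate limits, conversion losses and leakage. Their main result [1, Theorem IV.4] states that SDP reaches an extra cost of $O(\epsilon)$ per slot with $O(\epsilon^{-3}\log(1/\delta))$ samples per slot.

This leaves three questions open. What is the least amount of data that any algorithm needs? How does that amount depend on the battery? Does SDP attain it?

The answers are governed by one parameter. The *duration* $\tau$ is the smallest of the horizon, the time needed to discharge a full battery, and the time scale of leakage. A long duration enlarges the state space, which weakens generic learning bounds. We prove that it makes learning easier, because the battery can pool the estimation errors of many slots. This holds even when every slot has its own price and its own demand distribution.

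| Method | Setting | Samples per slot |
|---|---|---|
| SDP [1] | Storage | $O(\epsilon^{-3})$ |
| Best possible [8]–[10] | Uncapacitated inventory | $\Theta(\epsilon^{-2})$ |
| SDP (this paper) | Storage | $\Theta(1/\epsilon+1/(\tau\epsilon^2))$ |
| Best possible (this paper) | Storage, $\epsilon\ge C\ln(2K)/\tau$ | $\Theta(1+1/(\epsilon\sqrt\tau))$ |
| Best possible (this paper) | Storage, $\epsilon\le c/\tau$ | $\Theta(1/(\tau\epsilon^2))$ |

TABLE I: Data needed for an extra cost of $\epsilon\le1$ per slot. $K$ is the normalized capacity.

Section II reviews earlier work, and Section III gives the model. Section IV presents the algorithm and the bounds. Section V discusses what remains open.

## II. Related Work

### A. Storage Control

With known distributions, double-threshold policies are optimal [2], [1]. Without distributional information, the online method of [3] has guarantees for suitably stationary inputs. Anunrojwong *et al.* [4] compare storage trading with the hindsight optimum under a known i.i.d. price distribution. Here the tariff is arbitrary, the demand distributions are unknown and time-varying, and the benchmark is the best causal policy that knows them.

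### B. Sample Complexity

The bound in [1] follows from a general theorem on product distributions [5]. Sample-based inventory control was studied in [6], [7], whose analyses track derivatives of value functions, as ours does. Xie *et al.* [8] obtained the horizon-free order $\epsilon^{-2}$ for base-stock policies. Qin *et al.* [9] and Han *et al.* [10] proved matching lower bounds. These three papers give the sharpest comparable rates that we know. Their models have no charging limit or leakage, and their rates do not improve with capacity.

For resources that cannot be replenished, a single sample is known to be effective when the budget is large [11], [12]. Jin *et al.* [13] analyzed empirical dynamic programming for one item by bounding a sum of conditional variances. Our analysis of SDP uses this idea.

Several other tools are borrowed. The link between stability and generalization is due to [14]. Lipschitz extension [15] has been used to stabilize algorithms in differential privacy [16]. Perturbing an empirical model appears in Wasserstein robust control [17] and in [10]. Our lower bounds use Assouad's method [18] on a sequence of newsvendor problems, as in [9].

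### C. Our Contribution

- We give a stabilized dynamic program whose leading error term is $1/(N\sqrt\tau)$ with $N$ samples per slot. No density or margin condition is needed.
- We prove lower bounds that determine the minimax sample complexity up to absolute constants, outside a logarithmic window around $\epsilon=1/\tau$.
- We determine the worst-case error of SDP up to absolute constants for every $N$.

## III. Model

We use the model of [1], with $n$ slots. The battery starts empty. It has capacity $\overline C$, rate limits $\overline A_c,\overline A_d$, efficiencies $\mu_c,\mu_d\in(0,1]$, and retention factor $\gamma\in(0,1]$. The prices $p_t\in[0,\overline p]$ are known. Demands lie in $[0,\overline D]$ and are independent across slots. Each demand is observed before the action in its slot, and discharged energy can only serve that demand.

At most $q=\min\{\overline A_d,\overline D/\mu_d,\overline C\}$ can be discharged in one slot. We measure energy in units of $q$ and cost in units of $\mu_d\overline p q\le\overline p\,\overline D$. Put
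$$K=\frac{\overline C}{q},\qquad A=\frac{\min\{\mu_c\overline A_c,\overline C\}}{q},\qquad b_t=\frac{p_t}{\overline p},\qquad a_t=\frac{b_t}{\mu_c\mu_d}.$$
Let $d_t\in[0,1]$ be the demand divided by $\mu_dq$ and truncated at $1$.

Simultaneous charging and discharging never helps [1, Appendix A]. After subtracting the bill without storage, the problem is to minimize $H=\mathbb E\sum_t c_t(u_t)$, where
$$c_t(u)=a_tu^+-b_tu^-,\qquad -d_t\le u_t\le A,\qquad y_t=x_t+u_t\in[0,K],\qquad x_{t+1}=\gamma y_t,$$
and $x_1=0$. The duration is
$$\tau=\min\{n,\ K,\ 1/(1-\gamma)\}\ge1 .$$

For each slot, the learner receives $N$ independent samples $\mathbf d_t=(d_{t1},\dots,d_{tN})$. They are independent across slots and independent of the operating demands. The *regret* of a policy $\pi$ is $R(\pi)=(H(\pi)-H^*)/n$, where $H^*$ is the optimal cost with known distributions.

Let $R_N^*$ be the smallest expected regret that a learner can guarantee over all tariffs and distributions, for the given device and horizon. Let $N^*(\epsilon)$ be the least $N\ge1$ with $R_N^*\le\epsilon$. The letters $c,C$ denote positive absolute constants, which may change between statements.

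## IV. Theory and Algorithm

We first express the control problem through the marginal value of stored energy. We then state the algorithm, bound its regret, and compare the bound with the best possible.

### A. Double-Threshold Structure and Marginal Values

Let $V$ be a convex continuation cost on $[0,K]$. Suppose that $-V'=\lambda$ almost everywhere, where $\lambda:\mathbb R\to[0,1]$ is nonincreasing. Define $\nu=\mathcal E\lambda$ by
$$\nu(y)=1\ \ (y<0),\qquad \nu(y)=\gamma\lambda(\gamma y)\ \ (0\le y<K),\qquad \nu(y)=0\ \ (y\ge K).$$
Extend $W(y)=V(\gamma y)$ from $[0,K]$ to $\mathbb R$ so that $-W'=\nu$. For every real $x$, put
$$Q_t[V](x,d)=\min_{-d\le u\le A}\{c_t(u)+W(x+u)\}.$$
Let $\beta^-=\sup\{y\in[0,K]:\nu(y)>a_t\}$, with $\sup\emptyset=0$. Define $\beta^+$ in the same way with $b_t$. For $x\in[0,K]$, the minimum is attained at the feasible level
$$y=\max\{x-d,\ \min(x,\beta^+),\ \min(x+A,\beta^-)\}.\tag{1}$$
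This is the double-threshold rule of [1], [2]. We write $\wedge$ for minimum and $\vee$ for maximum, and omit bracketed arguments when they are clear.

**Lemma IV.1.** *For almost every $x$, $-\partial_xQ_t(x,d)$ equals*
$$\begin{aligned}\Lambda_t[\nu](x,d)&:=\max\{\nu(x+A),\ \nu(x)\wedge a_t,\ \nu(x-d)\wedge b_t\}\\&=\min\{\nu(x-d),\ \nu(x)\vee b_t,\ \nu(x+A)\vee a_t\}\\&=(\nu(x-d)\wedge b_t)+((\nu(x)\wedge a_t)-b_t)^++(\nu(x+A)-a_t)^+.\end{aligned}\tag{2}$$
*Moreover, there are convex functions $f,g$ and a continuous function $\psi$ such that*
$$Q_t(x,d)=f(x-d)+g(x)+\psi(d).\tag{3}$$

*Proof.* The objective has slope $a_t-\nu(x+u)$ for $u>0$ and $b_t-\nu(x+u)$ for $u<0$. The optimal action is full charging, partial charging, idling, partial discharging or full discharging. The corresponding marginal values are $\nu(x+A)$, $a_t$, $\nu(x)$, $b_t$ and $\nu(x-d)$. In each case, all three expressions give this value. Integrating the third expression in $x$ gives (3). □

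The function $\Lambda_t$ takes values in $[0,1]$ and is nonincreasing in $x$. The first expression in (2) also gives, for $w\in\mathbb R$ and $\alpha\ge0$,
$$\Lambda_t(x+|d-d'|,d')\le\Lambda_t(x,d),\tag{4}$$
$$\nu_1(\cdot+w)\le\nu_2+\alpha\ \Longrightarrow\ \Lambda_t[\nu_1](\cdot+w,d)\le\Lambda_t[\nu_2](\cdot,d)+\alpha.\tag{5}$$

Every algorithm below starts from $\lambda_{n+1}=0$. It sets $\nu_t=\mathcal E\lambda_{t+1}$, uses rule (1) in slot $t$, and computes $\lambda_t$ from $\nu_t$ and $\mathbf d_t$. By SDP we mean the algorithm of [1] without discretization. Its update is
$$\lambda_t(x)=\frac1N\sum_k\Lambda_t[\nu_t](x,d_{tk}).$$
Let $\hat V_t$ denote the optimal costs in this empirical model. Evaluating the true optimal policy in the empirical model shows that
$$\mathbb E\hat V_1(0)\le H^*.\tag{6}$$
For any of our algorithms, and any $V_t$ with $-V_t'=\lambda_t$ and $V_{n+1}=0$, telescoping gives
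$$\mathbb EH=\mathbb EV_1(0)+\sum_t\mathbb E\big[Q_t[V_{t+1}](x_t,d_t)-V_t(x_t)\big].\tag{7}$$

Call two functions *$\Delta$-close* if $f_1(\cdot+\Delta)\le f_2$ and $f_2(\cdot+\Delta)\le f_1$. Call an update *order preserving* if $\nu_1(\cdot+w)\le\nu_2$, with $w\ge0$, implies the same relation for its outputs. The SDP update is order preserving by (5).

**Lemma IV.2.** *Suppose that two runs use the same order-preserving updates and the same operating demands before slot $t$. If their functions $\lambda_t$ are $\Delta$-close, then their levels $x_t$ differ by at most $\Delta$.*

*Proof.* The map $\mathcal E$ sends $w$-close functions to $w/\gamma$-close functions. Hence the thresholds of slot $s<t$ differ by at most $\gamma^{s-t}\Delta$. Rule (1) is $1$-Lipschitz in $(x,\beta^-,\beta^+)$ for the maximum norm. By forward induction, the levels $x_s$ differ by at most $\gamma^{s-t}\Delta$ for all $s\le t$. □

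### B. Stabilized Sample-Based Dynamic Programming (SSDP)

In SDP, changing one sample can move a threshold by a full unit, however large $N$ is. SSDP reduces this movement to order $1/N$. It also spreads the samples slightly about their mean, which compensates for the remaining overfitting.

Assume $\tau\ge6$; otherwise SSDP leaves the battery idle. Split the horizon into *epochs* of $h=\lfloor\tau/6\rfloor$ slots, the last possibly shorter. There are at most $13n/\tau$ epochs, and $\gamma^h\ge5/6$.

If $t$ has position $j\in\{0,\dots,h-1\}$ in its epoch, define the *divider* $m_t=K(1-6j/\tau)$. We have $\gamma(m_t-5)\ge m_t-6K/\tau\ge0$. Therefore
$$m_t\ge5,\qquad \gamma(m_t-5)\ge m_{t+1}\ \text{ if $t$ and $t+1$ share an epoch}.\tag{8}$$
Thus a battery above the divider stays above it until the epoch ends.

Choose $9\le L\le N/2$, and put $\sigma=L/N$ and $\eta=2\sigma\le1$. For $\mathbf z\in[0,1]^N$ with mean $\bar z$, define in slot $t$
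$$F_{\mathbf z}\nu(x)=\frac1N\sum_k\Lambda_t[\nu]\big(x-\eta(z_k-\bar z),z_k\big),\qquad \rho(\mathbf z,\mathbf z')=\min\{3,\sigma\|\mathbf z-\mathbf z'\|_1\}.$$
The upper and lower envelopes are
$$S_t^+\nu(x)=\sup_{\mathbf z}F_{\mathbf z}\nu\big(x+\rho(\mathbf z,\mathbf d_t)\big),\qquad S_t^-\nu(x)=\inf_{\mathbf z}F_{\mathbf z}\nu\big(x-\rho(\mathbf z,\mathbf d_t)\big).$$

**Algorithm 1** Stabilized Sample-Based Dynamic Programming

1. Set $\lambda_{n+1}=0$.
2. For $t=n,\dots,1$:
   - Set $\nu_t=\mathcal E\lambda_{t+1}$ and record its thresholds $\beta_t^-,\beta_t^+$.
   - Set $\lambda_t(x)=S_t^+\nu_t(x)$ for $x<m_t$, and $\lambda_t(x)=S_t^-\nu_t(x)$ for $x\ge m_t$.
3. Operate the battery by rule (1).

Since $S_t^-\nu\le F_{\mathbf d_t}\nu\le S_t^+\nu$, the function $\lambda_t$ is nonincreasing. The same ordering and (5) show that the update is order preserving.

Replace $\mathbf d_t$ by $\mathbf d_t'$. By the triangle inequality for $\rho$, the two versions of each envelope are $\rho(\mathbf d_t,\mathbf d_t')$-close. So are the two versions of $\lambda_t$, again because $S^-_t\le S^+_t$. Lemma IV.2 gives
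$$|x_t(\mathbf d_t)-x_t(\mathbf d_t')|\le\sigma\|\mathbf d_t-\mathbf d_t'\|_1.\tag{9}$$

For very small $N$, we use the *single-sample update*
$$\lambda_t(x)=\tfrac12\Lambda_t(x-1,d_{t1})+\tfrac12\Lambda_t(x+1,d_{t1}).\tag{10}$$

### C. Sample Complexity of SSDP and SDP

**Theorem IV.1.** *The following bounds hold for every device, tariff and sequence of independent demands.*

*(a) SSDP with $9\le L\le N/2$ satisfies*
$$\mathbb ER\le\frac{6L}{N\sqrt\tau}+\frac C\tau\Big(1+\frac{\ln K}{\ln L}\Big).$$

*(b) The single-sample update satisfies $\mathbb ER\le3/\sqrt\tau$.*

*(c) SDP satisfies $\mathbb ER\le C\big(1/N+1/\sqrt{\tau N}\big)$.*

Part (c) is proved in Appendix A. Part (a) is immediate for $\tau<6$, since idling has regret at most $1$. For $\tau\ge6$, define the Bellman operator with spread samples,
$$T_tV(x)=\frac1N\sum_kQ_t[V]\big(x-\eta(d_{tk}-\bar d_t),d_{tk}\big).$$
It is monotone in $V$ and commutes with adding constants.

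Let $V_{n+1}=0$. Let $V_t$ be the function with $-V_t'=\lambda_t$ and $V_t(m_t)=T_tV_{t+1}(m_t)$. It depends only on the samples of slots $t,\dots,n$. The derivative of $V_t-T_tV_{t+1}$ is $F_{\mathbf d_t}\nu_t-\lambda_t$, which is nonpositive below $m_t$ and nonnegative above it. Hence
$$V_t\ge T_tV_{t+1}.\tag{11}$$

The proof has three parts. Lemma IV.3 shows that $\mathbb EV_1(0)$ bounds the true expected cost. Lemma IV.4 bounds the cost of taking envelopes. Lemma IV.5 bounds the cost of spreading the samples.

**Lemma IV.3.** *$\mathbb EH(\mathrm{SSDP})\le\mathbb EV_1(0)$.*

*Proof.* By (7) and (11), it suffices to show that
$$\mathbb EQ_t(x_t,d_t)\le\mathbb E\,T_tV_{t+1}(x_t).\tag{12}$$
Condition on the samples of the other slots and on the operating demands before $t$. Then $Q_t$ is fixed, and $x_t$ is a symmetric function of $\mathbf d_t$. Apply (3). The $\psi$ terms have equal expectations. The $g$ terms satisfy the inequality by Jensen's inequality, because the shifts sum to zero. It remains to treat $f$.

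Let $z_0,\dots,z_N$ be the operating demand and the $N$ samples, and let $\bar z$ be their mean. Let $X_j$ be the level obtained by training on all of them except $z_j$, and let $\bar z_{-j}$ be that training mean. Write $\bar X$ for the mean of the $X_j$. Symmetry and (9) give $|X_j-X_k|\le\sigma|z_j-z_k|$. By exchangeability, it is enough to prove
$$\sum_kf(X_k-z_k)\le\sum_k\frac1N\sum_{j\ne k}f\big(X_j-z_k-\eta(z_k-\bar z_{-j})\big).$$

Put $v_k=X_k-z_k$. For fixed $k$, the average over $j\ne k$ of the argument on the right is $v_k+r_k$, where
$$r_k=-\Big(1+\frac1N\Big)\Big[X_k-\bar X+\eta\Big(1-\frac1N\Big)(z_k-\bar z)\Big].$$
By convexity, the right side is at least $\sum_kf(v_k)+\sum_kf'_+(v_k)r_k$.

Since $\sigma\le1$ and $\sigma\le\eta(1-1/N)$, both $v_k$ and $r_k$ are nonincreasing in $z_k$. Also $\sum_kr_k=0$. Chebyshev's sum inequality now gives $\sum_kf'_+(v_k)r_k\ge0$. □

**Lemma IV.4.** *For an epoch $t_0\le t<t_1$,*
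$$V_{t_0}\le T_{t_0}\cdots T_{t_1-1}V_{t_1}+C(1+\ln K/\ln L)\quad\text{on }[0,K].$$

*Proof.* *Step 1: a relation preserved by the envelopes.* For $[0,1]$-valued functions, write $f_1\preceq_\theta f_2$ if
$$f_1(x+w)\le f_2(x)+e^{-\theta w}\quad\text{for all }x,w\in\mathbb R.$$
The condition is automatic for $w\le0$, and every nonincreasing function is related to itself. Put $\theta_0=\frac13\ln(L/3)\ge\frac16\ln L$. We claim that, for $0<\theta\le\theta_0$,
$$\nu_1\preceq_\theta\nu_2\ \Longrightarrow\ S_t^+\nu_1\preceq_\theta F_{\mathbf d_t}\nu_2\ \text{ and }\ F_{\mathbf d_t}\nu_1\preceq_\theta S_t^-\nu_2.\tag{13}$$

Fix $\mathbf z,\mathbf z'$. Write $\mathbf s=\mathbf z-\mathbf z'$, $\rho=\rho(\mathbf z,\mathbf z')$ and $r_k=|s_k|+\eta|s_k-\bar s|$. Then $r_k\le3$ and $\sum_kr_k\le3\|\mathbf s\|_1$. Applying (4) and (5) to each summand gives
$$F_{\mathbf z}\nu_1(x+w+\rho)\le F_{\mathbf z'}\nu_2(x)+e^{-\theta(w+\rho)}\cdot\frac1N\sum_ke^{\theta r_k}.$$
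The last average is at most $e^{\theta\rho}$. This is clear when $\rho=3$. Otherwise,
$$\frac1N\sum_ke^{\theta r_k}\le1+\frac{3\theta e^{3\theta}\|\mathbf s\|_1}{N}\le1+\theta\sigma\|\mathbf s\|_1\le e^{\theta\rho}.$$
Taking $\mathbf z'=\mathbf d_t$ and the supremum over $\mathbf z$ proves the first part of (13). For the second part, take $\mathbf z=\mathbf d_t$, replace $x$ by $x-\rho$, and take the infimum over $\mathbf z'$.

The map $\mathcal E$ turns $\preceq_\theta$ into $\preceq_{\gamma\theta}$. Hence, starting from $\theta_0$, the relation holds throughout an epoch with $\theta_1=5\theta_0/6$. If $f_1\preceq_{\theta_1}f_2$ and $I$ is an interval of length at most $2K^2$, then
$$\int_I(f_1-f_2)\le\int_I\big(f_1-f_1(\cdot+w)\big)+2K^2e^{-\theta_1w}\le w+1=:\Gamma,\tag{14}$$
where $w=\theta_1^{-1}\ln(2K^2)$.

*Step 2: reduction to a full battery.* Let $V_t^\circ=T_t\cdots T_{t_1-1}V_{t_1}$. Its marginal values are given by $\lambda^\circ_{t_1}=\lambda_{t_1}$ and $\lambda^\circ_t=F_{\mathbf d_t}\mathcal E\lambda^\circ_{t+1}$. Since $\lambda_t\le S_t^+\nu_t$, Step 1 gives $\lambda_{t_0}\preceq_{\theta_1}\lambda^\circ_{t_0}$. By (14),
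$$V_{t_0}(x)-V^\circ_{t_0}(x)\le V_{t_0}(K)-V^\circ_{t_0}(K)+\Gamma.\tag{15}$$

*Step 3: the value at a full battery.* We compare with a battery whose level may be negative. Let $\mathcal E^\flat\lambda(y)$ equal $\gamma\lambda(\gamma y)$ for all $y<K$, and $0$ otherwise. Let $T_t^\flat$ be $T_t$ with $W(y)=V(\gamma(y\wedge K))$. Starting from $\chi_{t_1}=\chi^\circ_{t_1}=\lambda_{t_1}$, define
$$\chi_t=S_t^-\mathcal E^\flat\chi_{t+1},\qquad \chi_t^\circ=F_{\mathbf d_t}\mathcal E^\flat\chi^\circ_{t+1}.$$
Step 1 also applies with $\mathcal E^\flat$, so $\chi^\circ_{t_0}\preceq_{\theta_1}\chi_{t_0}$.

An update at $x$ reads $\nu$ only in $[x-5,x+A+4]$. In particular, $\lambda_{t_1}$ is constant below $-A-4$. Since $\gamma^{-h}(h+1)(A+5)<K^2$, the functions $\chi_t$ and $\chi_t^\circ$ equal a common constant on $(-\infty,-K^2]$.

Extend $V_{t_1}$ to $(-\infty,K]$ by integrating $-\lambda_{t_1}$, and put $U_{t_1}=U^\circ_{t_1}=V_{t_1}$. Let $U_t^\circ=T_t^\flat U^\circ_{t+1}$. Let $U_t$ have derivative $-\chi_t$ and agree with $T_t^\flat U_{t+1}$ at all sufficiently negative levels. Then $U_t=U_t^\circ$ on $(-\infty,-K^2]$. Moreover, $U_t\ge T_t^\flat U_{t+1}$, because their difference is nondecreasing.

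By (8), the computations at a level $x\ge m_t$ never read a negative level. Within the epoch, they read the next value function only on $[m_{t+1},K]$. Backward induction therefore gives, on $[m_t,K]$,
$$U_t^\circ=V_t^\circ,\qquad\chi_t=\lambda_t,\qquad V_t\le U_t.$$
For the last inequality, use the equality of derivatives together with
$$V_t(m_t)=T_tV_{t+1}(m_t)\le T_t^\flat U_{t+1}(m_t)\le U_t(m_t).$$
Finally, $m_{t_0}=K$, so
$$V_{t_0}(K)-V_{t_0}^\circ(K)\le U_{t_0}(K)-U_{t_0}^\circ(K)=\int_{-K^2}^K(\chi^\circ_{t_0}-\chi_{t_0})\le\Gamma.$$
Together with (15), this proves the lemma. □

**Lemma IV.5.** *Let $T_tV(x)=\mathbb E\,Q_t[V](x-\xi,d)$, where $d$ has the empirical distribution of slot $t$, $\mathbb E\xi=0$, and $|\xi|\le\eta\le1$. The variables $\xi$ and $d$ may be dependent. Then $\check V_t=T_t\cdots T_n0$ satisfies*
$$\check V_1(0)\le\hat V_1(0)+3n\eta/\sqrt\tau.$$

*Proof.* We reserve a buffer of size $B=\eta\sqrt\tau\le K$ to absorb the shifts. Put $\alpha=B/K$. Let $\varphi(z)=(B-z)^2/(2B)$ on $[0,B]$, extended with slope $-1$ on the left and slope $0$ on the right. Both $\varphi$ and $B\varphi'$ are $1$-Lipschitz. With $\omega=(1-\gamma)B+\eta^2/(2B)$, we claim that
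$$\check V_t((1-\alpha)x+z)\le(1-\alpha)\hat V_t(x)+\varphi(z)+(n+1-t)\omega\tag{16}$$
for $x\in[0,K]$ and $z\in[0,B]$. This is clear for $t=n+1$.

For the induction step, let $u$ be the optimal action at $(x,d)$ in the empirical model, and take the action $(1-\alpha)u$. It costs $(1-\alpha)c_t(u)$. Let $z'$ be the projection of $z-\xi$ onto $[0,B]$. Since $W$ is nonincreasing and $1$-Lipschitz, the continuation cost is at most
$$(1-\alpha)\hat V_{t+1}(\gamma(x+u))+\varphi(\gamma z')+(z-\xi)^-+(n-t)\omega.$$
We have $\varphi(\gamma z')+(z-\xi)^-\le\varphi(z-\xi)+(1-\gamma)B$. Also, $\mathbb E\varphi(z-\xi)\le\varphi(z)+\eta^2/(2B)$. Taking expectations proves (16).

Set $t=1$ and $x=z=0$, and use $\hat V_1(0)\ge-n$. The excess over $\hat V_1(0)$ is at most $\alpha n+B/2+n\omega\le3n\eta/\sqrt\tau$. □

*Proof of Theorem IV.1(a) and (b).* Apply Lemma IV.3, then Lemma IV.4 to each epoch, and then Lemma IV.5 and (6). We obtain
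$$\mathbb EH(\mathrm{SSDP})\le H^*+\frac{3n\eta}{\sqrt\tau}+\frac{Cn}\tau\Big(1+\frac{\ln K}{\ln L}\Big).$$
Since $\eta=2L/N$, this is part (a).

For (b), update (10) is the exact recursion of Lemma IV.5 with $\xi=\pm1$. It therefore suffices to check (12), and again only the $f$ term needs an argument. Let $d,d'$ be two independent demands, and let $X,X'$ be the levels obtained by training on each of them. By (4) and Lemma IV.2, $|X-X'|\le1$. Thus $X-d'$ and $X'-d$ lie within $1$ of their midpoint $v$, which is also the midpoint of $X-d$ and $X'-d'$. Convexity gives
$$f(X-d')+f(X'-d)\le f(v-1)+f(v+1)\le\tfrac12\sum_{\pm}\big[f(X-d\pm1)+f(X'-d'\pm1)\big].$$
Taking expectations proves (12). □

### D. Value of Data: Tradeoff Between Data Size, Capacity, and Performance

The next theorem applies to every device that charges at least as fast as it discharges and retains at least half of its energy per slot. It is proved in Appendix B.

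**Theorem IV.2.** *Suppose that $n\ge3$, $A\ge1$ and $\gamma\ge1/2$. Then*
$$R_N^*\ge c\Big(\frac1{N\sqrt\tau}+\min\Big\{\frac1\tau,\frac1{\sqrt{\tau N}}\Big\}\Big).\tag{17}$$
*Moreover, the worst-case expected regret of SDP is at least $c(1/N+1/\sqrt{\tau N})$.*

**Corollary IV.1.** *Under these assumptions, for $0<\epsilon\le1$,*
$$N^*(\epsilon)=\begin{cases}\Theta\big(1+1/(\epsilon\sqrt\tau)\big),&\epsilon\ge C\ln(2K)/\tau,\\ \Theta\big(1/(\tau\epsilon^2)\big),&\epsilon\le c/\tau.\end{cases}$$
*The sample complexity of SDP is $\Theta(1/\epsilon+1/(\tau\epsilon^2))$. All constants are absolute.*

*Proof.* For the first case, use Theorem IV.1(a) with $L=9$. For the second case, use Theorem IV.1(c) and $1/\epsilon\le1/(\tau\epsilon^2)$. The same part gives the upper bound for SDP. Theorem IV.2 gives all the lower bounds. □

For example, let $K=\tau$ and $\epsilon=\tau^{-3/4}$. The optimal number of samples has order $\tau^{1/4}$, whereas SDP needs order $\tau^{3/4}$. The rates $\epsilon^{-2}$ and $\epsilon^{-3}$ give $\tau^{3/2}$ and $\tau^{9/4}$.

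Theorem IV.1 also shows that (17) is tight up to absolute constants for $N\le\sqrt\tau/\ln(2K)$ and for $N\ge\tau$. It is tight up to $O(\ln(2K))$ in between.

In that middle range, additional data have little worst-case value. Suppose that $K=\tau$, and fix $\kappa\in(0,1/2)$. Choosing $L=N/\sqrt\tau$ shows that $R^*_N=\Theta_\kappa(1/\tau)$ throughout $\tau^{1/2+\kappa}\le N\le\tau$.

Finally, we give a high-probability guarantee and a discretized algorithm, which correspond to the parameters $\delta$ and $\epsilon_1$ of [1]. Both propositions are proved in Appendix C.

**Proposition IV.1.** *Suppose that one of the algorithms in Theorem IV.1 has expected regret at most $\epsilon/4$ with $N_0$ samples. Then*
$$O\Big(\Big(N_0+\frac1{n\epsilon^2}\Big)\ln\frac2\delta\Big)$$
*samples per slot suffice to find a double-threshold policy with $R\le\epsilon$ with probability at least $1-\delta$.*

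Thus the second upper bound of Corollary IV.1 holds with high probability after multiplication by $\ln(2/\delta)$. The same is true of the first upper bound when $n\ge\tau^{3/2}$.

**Proposition IV.2.** *For $0<\epsilon_1\le1$, SSDP has a grid implementation whose number of arithmetic operations is polynomial in $n,K,N$ and $1/\epsilon_1$. It satisfies Theorem IV.1(a) with an additional term $Cn\epsilon_1$.*

## V. Conclusion and Discussion

Storage duration reduces the amount of demand data needed for a given extra cost per slot. SDP realizes this benefit fully only when the number of samples is at least of the order of the duration. With fewer samples, stabilizing the marginal values gives a polynomial improvement.

Several questions remain. We have not determined the sample complexity inside the logarithmic window around $\epsilon=1/\tau$, and we do not claim that the dependence on $\delta$ is optimal. The lower bounds use worst-case tariffs, so a particular tariff may require less data. As in [1], demands are independent across slots, and our exchangeability argument relies on this assumption.

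## Appendix A: Proof of Theorem IV.1(c)

All functions and levels in this appendix belong to SDP. Let $\mathbb E_d$ and $\operatorname{Var}_d$ refer to a fresh demand of slot $t$. Define
$$G_t(x)=\mathbb E_dQ_t(x,d)-\hat V_t(x),\quad \zeta_t(x)=\lambda_t(x)-\mathbb E_d\Lambda_t(x,d),\quad v_t(x)=\operatorname{Var}_d\Lambda_t(x,d).$$
Then $G_t'=\zeta_t$ almost everywhere. By (6) and (7), $n\,\mathbb ER\le\sum_t\mathbb EG_t(x_t)$.

*Localization.* Condition on the samples of the other slots and on the operating demands before $t$. This fixes $v_t$. For each fixed $x$, the variable $G_t(x)$ has mean zero, and $\zeta_t(x)^2$ has mean $v_t(x)/N$.

By (4) and Lemma IV.2, replacing all of $\mathbf d_t$ moves $x_t$ by at most $1$. Thus any random interval $I\subseteq[x_t-1,x_t+1]$ lies in a conditionally fixed interval of length $4$. For $\alpha>0$, we have $|\zeta_t|\le\alpha v_t+\zeta_t^2/(4\alpha v_t)$ where $v_t>0$. Where $v_t=0$, we have $\zeta_t=0$ almost surely. Hence
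$$\mathbb E\int_I|\zeta_t|\le\alpha\,\mathbb E\int_Iv_t+\frac1{\alpha N}.\tag{18}$$

Use the dividers of Section IV-B, taking $m_t=K$ if $\tau<6$. Let $s_t=1$ if $x_t<m_t$, and $s_t=-1$ otherwise. Call the interval between $x_t$ and $x_t+s_t$ the *window* of $x_t$, and put
$$e_t=\mathbb E\int_0^1v_t(x_t+s_tz)\,dz.$$
Let $x_t'$ be the level obtained from an independent copy of $\mathbf d_t$. Then $\mathbb EG_t(x_t')=0$. The interval between $x_t$ and $x_t'$ is covered by one of their two windows. By (18),
$$\mathbb EG_t(x_t)\le2\alpha e_t+\frac1{\alpha N}.\tag{19}$$
It remains to prove
$$\sum_te_t\le Cn(1/\tau+1/N),\tag{20}$$
because summing (19) and optimizing $\alpha$ then gives the theorem. If $\tau<6$, (20) follows from $v_t\le1/4$. Assume $\tau\ge6$.

*Monotonicity around the trajectory.* For $z>0$, we claim that
$$\nu_t(y_t+z)\le\Lambda_t(x_t+z,d_t),\qquad\nu_t(y_t-z)\ge\Lambda_t(x_t-z,d_t).\tag{21}$$
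The first inequality follows from the first expression in (2) and the optimality of $u_t$:

- If $u_t=A$, then $\nu_t(y_t+z)=\nu_t(x_t+z+A)$.
- If $0\le u_t<A$, then $\nu_t(y_t+z)\le\nu_t(x_t+z)\wedge a_t$.
- If $u_t<0$, then $\nu_t(y_t+z)\le\nu_t(x_t+z-d_t)\wedge b_t$.

Likewise, in the cases $u_t=-d_t$, $-d_t<u_t\le0$ and $u_t>0$, the value $\nu_t(y_t-z)$ is at least the respective term of the second expression in (2), evaluated at $x_t-z$. This proves (21).

*A bounded potential.* Put $\phi_1(l)=(1-l)^2$ and $\phi_{-1}(l)=l^2$. Define
$$\Phi_t=\int_0^1\phi_{s_t}(\lambda_t(x_t+s_tz))\,dz,\qquad\Psi_t=\int_0^1\phi_{s_t}(\nu_t(y_t+s_tz))\,dz,$$
with $\Phi_{n+1}=0$. These quantities lie in $[0,1]$.

Each $\phi_s$ is $2$-Lipschitz on $[0,1]$ and satisfies $\mathbb E_d\phi_s(\Lambda_t)=\phi_s(\mathbb E_d\Lambda_t)+v_t$. By (21), and then (18) with $\alpha=1/4$,
$$\mathbb E(\Psi_t-\Phi_t)\ge e_t-2\,\mathbb E\int_0^1|\zeta_t(x_t+s_tz)|\,dz\ge\frac{e_t}2-\frac8N.\tag{22}$$

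By (8), the sign $s_t$ changes at most once within an epoch. Suppose that $t$ and $t+1$ share an epoch and that $s_t=s_{t+1}$. If the sign is $-1$, then $y_t\ge4$. If it is $1$, then $\gamma y_t<m_{t+1}$, so $y_t<K-5$. In both cases, for $0<z<1$,
$$\nu_t(y_t+s_tz)=\gamma\lambda_{t+1}(x_{t+1}+s_t\gamma z).$$
Removing the outer factor $\gamma$ changes $\Psi_t$ by at most $2(1-\gamma)$. Removing the inner factor changes it by at most $1-\gamma$. Hence $\Psi_t\le\Phi_{t+1}+3(1-\gamma)$, except in at most two slots per epoch. Therefore
$$\sum_t(\Psi_t-\Phi_t)\le26n/\tau+3n(1-\gamma)\le29n/\tau.$$
Together with (22), this proves (20). □

## Appendix B: Proof of Theorem IV.2

*Cycles.* Let $M=\max\{1,\lfloor\tau/3\rfloor\}$. Then $\tau/6\le M\le\tau$, $3M\le n$ and $\gamma^{3M}\ge1/8$. Choose $(k,m)=(1,M)$ or $(M,1)$. A *cycle* consists of $m$ blocks of $3k$ slots each.

In position $s=0,\dots,3M-1$ of a cycle, multiply energy by $\gamma^{-s}$ and prices by $\gamma^s$. These units remove the leakage. Demands up to $1$, charging rate $1$, levels up to $K$, and prices up to $1/8$ are all admissible in these units.

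Let $w=1/16$, $r=1/(2m)$ and $w_j=w(1-(j-1)r)$. Block $j$ consists of:

- $k$ charging slots, with $a=w_j$ and zero demand;
- $k$ peak slots, with $b=w_{j+1}+w$ and independent Bernoulli$(\vartheta_j)$ demands, whose total is $S_j$;
- $k$ clearing slots, with $b=w_{j+1}$ and demand $1$.

For any multipliers $\kappa_t$ with $\kappa_{n+1}=0$, we have
$$\sum_tc_t(u_t)=\sum_t[c_t(u_t)-\kappa_tu_t]+\sum_t(\kappa_t-\gamma\kappa_{t+1})y_t.\tag{23}$$
In the rescaled units, take $\kappa=w_j$ in the charging slots of block $j$, and $\kappa=w_{j+1}$ in its other slots. Let $Y_j$ be the level after the charging slots.

The coefficient of $Y_j$ in (23) is $wr$. The peak terms sum to at least $-w\min(Y_j,S_j)$. The other terms inside the cycle are nonnegative. All these bounds are attained by buying $Y_j\in[0,k]$, serving as much peak demand as possible, and clearing the rest.

*Resets.* Between consecutive cycles, insert the following slots, described in the original units.

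- If $K(1-\gamma)>1/4$, insert $J=\lceil1/(1-\gamma)\rceil$ slots with $b=1$ and zero demand. Their multipliers are $w\gamma^J,\dots,w\gamma$. Staying empty minimizes each of their terms in (23).
- Otherwise, insert $\lceil2K\rceil$ slots with zero price, demand and multiplier. These suffice to fill the battery. Follow them by the $J\le\lceil K\rceil$ slots needed to empty it at full rate, with $b=1$, demand $1$, and multipliers $\gamma^{J-1},\dots,\gamma,1$. Filling and then emptying the battery minimizes each of their terms in (23).

In both cases, the last level of the preceding cycle has a nonnegative coefficient in (23). In the first case, this follows from $w_{m+1}=w/2$ and $\gamma^J\le1/2$.

A reset takes at most $8\min\{K,1/(1-\gamma)\}$ slots, and one cycle always fits in the horizon. Hence at least $n/(22\tau)$ cycles fit. Fill any remaining slots with $b=1$, zero demand and zero multiplier.

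Now index all blocks by $j$, and put $\ell_j(y)=ry-\mathbb E\min(y,S_j)$. This function has a minimizer in $[0,k]$, and $Y_j$ is chosen before $S_j$ is observed. Thus every policy satisfies
$$H(\pi)-H^*\ge w\sum_j\mathbb E[\ell_j(Y_j)-\min\ell_j].\tag{24}$$

*Testing.* Draw the $\vartheta_j$ independently and uniformly from two values $\vartheta_-<\vartheta_+$. When $Y_j$ is chosen, the only information about $\vartheta_j$ consists of $kN$ Bernoulli samples. By Pinsker's inequality, their two possible distributions have total variation distance at most $1/2$ if
$$\frac{kN(\vartheta_+-\vartheta_-)^2}{\vartheta_-(1-\vartheta_-)}\le\frac12.\tag{25}$$
Suppose that $\Pr_+(S_j>y)\ge r+\omega$ and $\Pr_-(S_j>y)\le r-\omega$ on an interval of length $g$. Since $\ell_j'(y)=r-\Pr(S_j>y)$, the two excess losses of any decision sum to at least $g\omega$. Each summand in (24) then has prior mean at least $g\omega/4$.

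First take $(k,m)=(1,M)$ and $\vartheta_\pm=r\pm\omega$, where $\omega=\frac18\min\{r,\sqrt{r/N}\}$. Then (25) holds, $g=1$, and there are at least $n/132$ blocks. This gives the second term of (17).

Next take $(k,m)=(M,1)$ and $\vartheta_\pm=\frac12\pm\Delta$, where $\Delta=1/(8\sqrt{kN})$. Again (25) holds. On the interval $|y-k/2|\le k\Delta/2$, the Berry–Esseen theorem allows $\omega=c/\sqrt N-C/\sqrt k$. If $N$ is at most a sufficiently small multiple of $k$, then $g\omega\ge c\sqrt k/N$. Summing over the cycles gives the first term of (17). For larger $N$, that term is at most a constant times the second term.

*SDP.* If $N>M/2$, the claim follows from (17). Otherwise, take $(k,m)=(1,M)$ and $\vartheta_j=1/(2N)\ge2r$.

Apply the decomposition (23) to the empirical model. Throughout a run of SDP, it remains feasible to attain all remaining bounds while choosing each later $Y_j$ to minimize the empirical version of $\ell_j$. Indeed, an empirically optimal action preserves this property. In a peak slot, the property holds for either demand value, because $Y_j\le1$.

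With probability at least $1/2$, all samples of a given peak slot are zero, and SDP then chooses $Y_j=0$. The excess loss of that choice is $\vartheta_j-r\ge1/(4N)$. By (24), the expected regret is at least $c/N$. Since $N\le\tau$, this proves the claim. □

## Appendix C: Proofs of Propositions IV.1 and IV.2

*Proof of Proposition IV.1.* Train $\lceil\log_2(2/\delta)\rceil$ policies on independent batches of size $N_0$. By Markov's inequality, at least one has regret at most $\epsilon/2$, with probability at least $1-\delta/2$. Select the policy with the lowest average cost on $N_1$ fresh demand sequences.

These policies never charge when $a_t\ge1$. Changing one demand changes that slot's action by at most $1$. Rule (1) is nondecreasing and $1$-Lipschitz in $x$, so each later difference in actions reduces the gap between the two levels by the same amount. The total cost therefore changes by at most $2$.

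By McDiarmid's inequality, the estimated cost per slot of a given policy errs by more than $\epsilon/4$ with probability at most $2e^{-nN_1\epsilon^2/32}$. Taking $N_1=\lceil C\ln(2/\delta)/(n\epsilon^2)\rceil$ and a union bound completes the proof. □

*Proof of Proposition IV.2.* Round all sampled and operating demands down to multiples of $\epsilon_1$. This preserves feasibility and increases the optimal cost by at most $\epsilon_1$ per slot. Restrict $\mathbf z$ in the envelopes to the same grid. The preceding proofs are unaffected by this restriction.

After each update, replace $\lambda_t(x)$ by its value at $\epsilon_1\lceil x/\epsilon_1\rceil$. Only $O(K/\epsilon_1)$ grid points are needed. Fix such a point and the two totals $\sum_kz_k$ and $\|\mathbf z-\mathbf d_t\|_1$. The objective is then separable in $k$. A dynamic program over $k$ and the two partial totals optimizes it in time polynomial in $N/\epsilon_1$.

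The rounded function lies between $\lambda_t(\cdot+\epsilon_1)$ and $\lambda_t$. This changes the analysis in three places.

1. Each update adds at most $\epsilon_1$ to the closeness in Lemma IV.2, so (9) gains $n\epsilon_1$. The function $\inf_{\mathbf z}[x_t(\mathbf z)+\sigma\|\mathbf z-\mathbf d_t\|_1]$ is symmetric, satisfies (9), and is within $n\epsilon_1$ of $x_t$. Since $Q_t$ is $1$-Lipschitz in $x$, (12) gains at most $2n\epsilon_1$.
2. Inequality (11) holds up to $\epsilon_1$, because rounding changes the integral of $\lambda_t$ over any interval by at most $\epsilon_1$.
3. In Lemma IV.4, round $\chi_t$ in the same way. Step 2 is unchanged. In Step 3, the comparison becomes $\chi_{t_0}^\circ(\cdot+2h\epsilon_1)\preceq_{\theta_1}\chi_{t_0}$, which adds at most $2h\epsilon_1$ per epoch.

The total additional cost is $O(n^2\epsilon_1)$, which is $O(n\epsilon_1)$ per slot. □
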